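\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\cL{\mathcal{L}}
\newcommand\jb[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title[Global controllability of a long wave system]{Global Controllability and Sharp Control Time for the Generalized Symmetric Regularized Long Wave System with a Moving Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the generalized symmetric regularized long wave system on the torus, with nonlinearity $u^p\partial_xu$ for any integer $p\ge1$. A control $b(x+ct)h(x,t)$, with $c\neq0$, acts on the velocity equation only. We prove that any two states with the same mean density, however large, can be joined in time $T$ if and only if $|c|T$ exceeds the length of the longest arc on which $b$ vanishes almost everywhere. This holds in $H^s\times H^{s-1}$ for all $s\ge\frac12-\frac1{p+1}$ when $b$ is smooth, and for $s=2$ when $b$ is only bounded and measurable. The main step is a result on one scalar control $g(t)\beta(x+ct)$, where $\beta$ is a nonnegative measure with no vanishing Fourier coefficient, for instance a Dirac mass. For $\frac12-\frac1{p+1}\le s<\frac12$, such a control, fixed or moving, gives global approximate controllability in any time between states with the same mean density.
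\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the Problem}

The symmetric regularized long wave (SRLW) system goes back to the work of Seyler and Fenstermacher \cite{SF} on plasma waves. We consider its generalized form (g-SRLW) on $\T=\R/2\pi\Z$,
\begin{equation}\label{srlw}
\begin{cases}
\partial_tu-\partial_x^2\partial_tu+u^p\partial_xu-\partial_xv=f,\\
\partial_tv-\partial_xu=0,\\
u(x,0)=u_0(x),\quad v(x,0)=v_0(x).
\end{cases}
\end{equation}
Here $p\ge1$ is an integer, the velocity $u$ and the density $v$ are real, and $u^p\partial_xu$ means $\partial_x(u^{p+1})/(p+1)$. The mean of $v$ is constant in time for every force $f$, so only states with the same mean density can be joined.

The spectrum of the linear part has finite accumulation points. As Micu showed for the linearized Benjamin--Bona--Mahony (BBM) equation \cite{Mi}, this is an obstacle to exact control by a fixed actuator. Rosier and Zhang \cite{RZ} overcame it for BBM with a moving control
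\begin{equation}\label{moving}
f(x,t)=b(x+ct)h(x,t),
\end{equation}
with $b$ smooth. They proved local exact controllability for $T>2\pi/|c|$, and global exact controllability in $H^s$, $s\ge1$, in a time that depends on the size of the data. More recently, Capistrano-Filho, Gonzalez Martinez and do Nascimento \cite[Proposition 1.7]{CGN} obtained the local result for BBM in $H^1$ as soon as the moving region visits every point. Moving controls for the improved Boussinesq equation were studied by Cerpa and Cr\'epeau \cite{CC}.

For \eqref{srlw}--\eqref{moving}, the best result known to us is the main theorem of Gallego and Montes \cite{GM}. It gives exact controllability of \emph{small} states when $b$ is smooth, $|c|>2$ and $T>2\pi/|c|$, for $s\ge0$ if $p=1$ and $s>1/2$ if $p>1$. (The condition on the mean density is not written there and has to be added.) This leaves the following questions.

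\medskip
\emph{\textbf{Problem $\mathcal A$:} Can states of arbitrary size be joined, in a time that does not depend on them?}

\medskip
\emph{\textbf{Problem $\mathcal B$:} For exactly which speeds $c$, times $T$ and weights $b$ is this possible? Must the control region contain an interval?}

\medskip
The point control of the linear system is also considered in \cite{GM}, which suggests a third question.

\medskip
\emph{\textbf{Problem $\mathcal C$:} What can a single scalar control achieve for the nonlinear system?}

\subsection{Main Results and Notations}

We write $[w]=\frac1{2\pi}\int_\T w$ for the mean, $\hat w(k)=[we^{-ikx}]$, $\jb k=(1+k^2)^{1/2}$ and $\tau_yw=w(\cdot+y)$. The norm of $H^s=H^s(\T)$ is given by $\|w\|_s^2=\sum_k\jb k^{2s}|\hat w(k)|^2$, and $\Pi_N$ is the projection onto the frequencies $|k|\le N$. We abbreviate $L^2(0,T;H^s)$ to $L^2H^s$, and set
\[
q=p+1,\qquad s_p=\frac12-\frac1q,\qquad X^s=H^s\times H^{s-1}.
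\]
Thus $X^s$ is the space of \cite[Section 2]{GM}. The range $s\ge s_p$ is the one in which $u^{q}$ is integrable for every $u\in H^s$.

\subsubsection{\textbf{Distributed Control}}

\begin{definition}
System \eqref{srlw}--\eqref{moving} is \emph{globally exactly controllable} in $X^s$ in time $T$ if the following holds. For all $(u_0,v_0),(u_T,v_T)\in X^s$ with $[v_0]=[v_T]$, there is $h\in L^2H^{s-2}$ such that the solution exists in $C([0,T];X^s)$ and equals $(u_T,v_T)$ at time $T$.
\end{definition}

Let $\ell(b)$ be the length of the longest arc on which $b$ vanishes almost everywhere, with $\ell(b)=0$ if there is none. If $b$ is not the zero function, then $\ell(b)<2\pi$. Our answer to Problems $\mathcal A$ and $\mathcal B$ is the following.

\begin{theorem}\label{main}
Let $p\ge1$ be an integer, $c\ne0$, $T>0$, and let $b$ be real and not almost everywhere zero. Assume one of the following:
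\begin{itemize}
\item[(H1)] $b\in C^\infty(\T)$ and $s\ge s_p$;
\item[(H2)] $b\in L^\infty(\T)$ and $s=2$.
\end{itemize}
Then \eqref{srlw}--\eqref{moving} is globally exactly controllable in $X^s$ in time $T$ if and only if
\begin{equation}\label{gcc}
|c|\,T>\ell(b).
\end{equation}
If \eqref{gcc} fails, there are arbitrarily small states in $X^s$ with $[v_T]=0$ that cannot be reached from $(0,0)$.
\end{theorem}

Compared with \cite{GM}, the smallness assumption and the restriction $|c|>2$ are removed, the time is sharp, and the range of $s$ is larger for every $p>1$. Under (H2), $b$ may be the indicator function of any set of positive measure, even a nowhere dense one.

\subsubsection{\textbf{Scalar Control}}

We call \emph{admissible} a finite nonnegative measure $\beta$ on $\T$ such that $\hat\beta(k)\neq0$ for all $k\in\Z$. The Dirac mass is an example. Consider the force
\begin{equation}\label{scalar}
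f(x,t)=g(t)\beta(x+ct).
\end{equation}
The next theorem addresses Problem $\mathcal C$. It is also the main step towards Theorem \ref{main}.

\begin{theorem}\label{approx}
Let $p\ge1$ be an integer, $c\in\R$, $T>0$, $s_p\le\sigma<1/2$, and let $\beta$ be admissible. Let $(u_0,v_0),(u_T,v_T)\in X^\sigma$ with $[v_0]=[v_T]$, and let $\eps>0$. Then there is $g\in L^\infty(0,T)$ such that the solution of \eqref{srlw}, \eqref{scalar} exists in $C([0,T];X^\sigma)$ and
\[
\|(u(T),v(T))-(u_T,v_T)\|_{X^\sigma}<\eps .
\]
\end{theorem}

The nonlinearity is essential here. For $c=0$ and a Dirac mass at the origin, the linear system started from rest only reaches states with $u$ even. We do not prove Theorem \ref{approx} for $\sigma\ge1/2$, and neither theorem comes with a bound on the size of the control. For BBM, approximate controllability by a finite-dimensional trigonometric force was proved by Jellouli \cite{Je} with the method of Agrachev and Sarychev \cite{AS}. We do not use that method.

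To prove Theorem \ref{approx} we drive $u$ to a very large constant, near which one scalar control acts on all Fourier modes, and then bring it back. This follows the idea of Coron's return method \cite{Co}; see \cite{Ch} for large constant states in Burgers-type equations and \cite{CT} for slow motion along equilibria. Two difficulties are particular to our setting. First, a constant has to be approached with only one actuator. We do this by minimizing a combination of conserved quantities over the closure of the reachable set, in the spirit of Jurdjevic and Quinn \cite{JQ}. Second, the constant has to be doubled arbitrarily many times while the deviation from it stays bounded. We do this by averaging.

Theorem \ref{main} then follows from time reversibility and a local result that needs smallness only in a weak norm. The combination of a global approximate step, a local exact step and reversibility is classical. Niu and Xiang \cite{NX} recently used it for the cubic Schr\"odinger equation, and they too iterate cycles whose stability constants are close to one.

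Section \ref{sec2} contains the well-posedness, the linear theory and the deduction of Theorem \ref{main} from Theorem \ref{approx}. Section \ref{sec3} proves Theorem \ref{approx}, using only Subsections \ref{wp} and \ref{spec}.

\section{Exact Controllability on the Torus}\label{sec2}

\subsection{Well-posedness}\label{wp}

Put
\[
K=(I-\partial_x^2)^{-1},\qquad D=K\partial_x,\qquad \Omega=(I-K)^{1/2},\qquad z=Dv.
\]
Once $[v]$ is fixed, $(u,v)\mapsto U=(u,z)$ is an affine homeomorphism from the corresponding subset of $X^s$ onto
\[
Y^s=\{(u,z)\in H^s\times H^s:\ [z]=0\}.
\]
We also denote the norm of $Y^s$ by $\|\cdot\|_s$. System \eqref{srlw} becomes
\begin{equation}\label{sys}
\partial_tu=z-\tfrac1qDu^q+Kf,\qquad \partial_tz=-\Omega^2u .
\end{equation}
Equivalently, $\partial_tU=AU-G(U)+(Kf,0)$, with $AU=(z,-\Omega^2u)$ and $G(U)=(\frac1qDu^q,0)$.

The exponent $s_p$ in the next lemma is the one used by Kim and Kwak \cite{KK} for the generalized BBM equation.

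\begin{lemma}\label{prod}
Let $s_p\le\sigma<r<1/2$ and $s\ge\sigma$. Then
\begin{align}
\|D(w_1\cdots w_n)\|_r&\le C\prod_i\|w_i\|_\sigma\qquad(1\le n\le q),\label{pa}\\
\|D(w_1\cdots w_q)\|_{s+r-\sigma}&\le C\sum_i\|w_i\|_s\prod_{j\ne i}\|w_j\|_\sigma,\label{pb}\\
\|D(w_1w_2)\|_r&\le C\|w_1\|_r\|w_2\|_{-r}.\label{pc}
\end{align}
\end{lemma}

\begin{proof}
The operator $D$ gains one derivative. So \eqref{pa} follows from $H^\sigma\subset L^q$ and $L^1\subset H^{r-1}$. For \eqref{pb}, use $\jb{k_1+\dots+k_q}^{s-\sigma}\le C\sum_i\jb{k_i}^{s-\sigma}$, and apply \eqref{pa} to the functions with Fourier coefficients $\jb k^{s-\sigma}|\hat w_i(k)|$ and $|\hat w_j(k)|$, $j\ne i$. Finally, \eqref{pc} is dual to the product law $H^r\cdot H^{1-r}\subset H^r$, which holds because $1-r>1/2>r>0$.
\end{proof}

For $s\ge s_p$ and $Kf\in L^1(0,T;H^s)$, system \eqref{sys} is therefore an ordinary differential equation in $Y^s$ with a continuous polynomial vector field. We use the following standard consequences without further comment.
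\begin{itemize}
\item There is a unique maximal solution, and it continues as long as it is bounded.
\item If a solution exists on $[0,T]$, so do the solutions with nearby data $(U_0,Kf)\in Y^s\times L^1(0,T;H^s)$. They depend on these data in a locally Lipschitz way, and continuously on the coefficients of the equation.
\item If the data have regularity $s$ and the solution exists in $C([0,T];Y^{s_p})$, then it belongs to $C([0,T];Y^s)$. This follows from \eqref{pb} and Gronwall's inequality.
\end{itemize}
The system is reversible: if $(u,z)$ solves \eqref{sys} with force $f$, then
\begin{equation}\label{rev}
(u,-z)(-x,T-t)\quad\text{solves \eqref{sys} with force }-f(-x,T-t).
\end{equation}

\subsection{Spectral Analysis}\label{spec}

The operator $D$ is skew-adjoint on every $H^s$, and $De^{ikx}=i\lambda_ke^{ikx}$ with $\lambda_k=k/(1+k^2)$. These eigenvalues are simple, since
\begin{equation}\label{gap}
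\lambda_k-\lambda_l=\frac{(k-l)(1-kl)}{(1+k^2)(1+l^2)}\ne0\qquad(k,l\in\Z,\ k\neq l).
\end{equation}

\begin{lemma}\label{dense}
Let $\beta$ be admissible and $0\le\sigma<1/2$. The equation $w'=-Dw+\gamma(\theta)K\beta$, $0\le\theta\le1$, is approximately controllable in $H^\sigma$ with controls $\gamma\in L^\infty(0,1)$.
\end{lemma}

\begin{proof}
Suppose that $\phi\in H^\sigma$ is orthogonal to all states reachable from $0$. Then the absolutely convergent series
\[
\sum_k\jb k^{2\sigma-2}\,\overline{\hat\phi(k)}\,\hat\beta(k)e^{-i\lambda_k\theta}
\]
vanishes on $[0,1]$. It is entire in $\theta$, so it vanishes on $\R$. Multiply it by $e^{i\lambda_l\theta}$ and average over longer and longer intervals. By \eqref{gap} we get $\hat\phi(l)=0$ for every $l$.
\end{proof}

We turn to $A$. The solution of $\partial_tU=AU+(Kf,0)$ satisfies $U(T)=e^{TA}U_0+K\cL f$, where
\[
\cL f=\int_0^T\bigl(\cos((T-t)\Omega)f(t),\,-\Omega\sin((T-t)\Omega)f(t)\bigr)\,dt .
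\]
The $L^2$ adjoint acts on $\Phi=(\phi^0,\phi^1)\in Y^0$ by
\[
\cL^*\Phi(t)=\cos((T-t)\Omega)\phi^0-\Omega\sin((T-t)\Omega)\phi^1 .
\]
The symbol of $\Omega$ is $|k|/\jb k=1+O(\jb k^{-2})$. Hence, with $\mathbf n(t)=(\cos(T-t),-\sin(T-t))$,
\begin{equation}\label{princ}
\|\cL^*\Phi(t)-\mathbf n(t)\cdot\Phi\|_{r+2}\le C\|\Phi\|_r\qquad(r\in\R,\ 0\le t\le T).
\end{equation}
In the same way, $f\mapsto\cL f-\int_0^T\mathbf n(t)f(t)\,dt$ gains two derivatives.

\subsection{The Linear System with a Moving Distributed Control}

In the rest of this section $\sigma=s_p$ and $a(x,t)=b(x+ct)$. For $E\subset\T$ we put
\[
E_y=\{x:\ x,\ x+y,\ x+2y,\ x+3y\in E\}.
\]

\begin{lemma}\label{obs}
Let $b\in L^\infty(\T)$ satisfy \eqref{gcc}. There are $\alpha,y_0,C>0$ such that, with $E=\{|b|\ge\alpha\}$,
\begin{equation}\label{O}
\|\Phi\|_0^2\le C\int_0^T\!\!\int_\T\mathbf 1_{E_y}(x+ct)\,|\cL^*\Phi|^2\,dx\,dt\qquad(\Phi\in Y^0,\ 0\le y\le y_0).
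\end{equation}
\end{lemma}

\begin{proof}
The function $x\mapsto\int_0^T\mathbf 1_E(x+ct)\,dt$ is continuous and increases as $\alpha$ decreases. By \eqref{gcc}, at each $x$ it is positive for small $\alpha$. By compactness we can fix $\alpha$ so that it is bounded below by some $2t_1>0$. Since $\mathbf 1_{E_y}\to\mathbf 1_E$ in $L^1$ as $y\to0$, we have $\int_0^T\mathbf 1_{E_y}(x+ct)\,dt\ge t_1$ for all $x$ and all small $y$.

For unit vectors $\xi\in\R^2$, the measure of $\{t\in[0,T]:|\mathbf n(t)\cdot\xi|<\eps\}$ tends to zero with $\eps$, uniformly in $\xi$. So there is $c_0>0$ such that, for small $y$,
\begin{equation}\label{gram}
\int_0^T\mathbf 1_{E_y}(x+ct)\,|\mathbf n(t)\cdot\xi|^2dt\ge c_0|\xi|^2\qquad(x\in\T,\ \xi\in\R^2).
\end{equation}
Together with \eqref{princ}, this gives \eqref{O} with the extra term $C\|\Phi\|_{-2}^2$ on the right.

We remove this term by the compactness--uniqueness argument of \cite{BLR}. If the lemma were false, there would be $y_n\to0$ and unit vectors $\Phi_n\rightharpoonup\Phi$ in $Y^0$ for which the integral in \eqref{O} tends to zero. The weakened inequality gives $\Phi\neq0$. Passing to the weak limit, $\varphi=\cL^*\Phi$ vanishes almost everywhere on $\{x+ct\in E\}$.

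Now $\varphi=\sum_j\varphi_j(x)(T-t)^j/j!$ with $\|\varphi_j\|_0\le1$. So for almost every $x$ the function $\varphi(x,\cdot)$ is entire, and it vanishes on a set of positive measure. Hence all $\varphi_j$ vanish. Since $\varphi_0=\phi^0$, $\varphi_1=-\Omega^2\phi^1$ and $[\phi^1]=0$, we get $\Phi=0$, a contradiction.
\end{proof}

Theorem \ref{approx} will produce states that are small in $Y^\sigma$ but possibly large in $Y^s$. To handle them we use the norms
\[
|w|_\eps=\|w\|_\sigma+\eps\|w\|_s .
\]

\begin{proposition}\label{lin}
Assume \eqref{gcc}, and {\rm(H1)} or {\rm(H2)}. For all small $\eps>0$ there is a linear map $P_\eps:Y^s\to L^2H^{s-2}$ such that $h=P_\eps V$ satisfies
\[
K\cL(ah)=V,\qquad \int_0^T|K(ah)|_\eps\,dt\le C|V|_\eps ,
\]
with $C$ independent of $\eps$.
\end{proposition}

\begin{proof}
\emph{Case} (H1). We use the regularity of the controllability Gramian, as in \cite{DL}. The symmetric operator $\Lambda=\cL a^2\cL^*$ is bounded on every $Y^r$. By \eqref{O} with $y=0$ it is coercive, hence invertible, on $Y^0$. By \eqref{princ}, up to an operator that gains two derivatives, $\Lambda$ is multiplication by the smooth matrix
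\[
\int_0^Ta(x,t)^2\,\mathbf n(t)\otimes\mathbf n(t)\,dt .
\]
This matrix is invertible by \eqref{gram}. Iterating the gain of regularity, we see that $\Phi\in Y^0$ and $\Lambda\Phi\in Y^r$ imply $\Phi\in Y^r$. So $\Lambda$ is an automorphism of $Y^r$ for $r\ge0$, and by duality for all $r$. The control $h=a\cL^*\Lambda^{-1}K^{-1}V$ then satisfies the required bound for each of the norms $\|\cdot\|_\sigma$ and $\|\cdot\|_s$ separately.

\emph{Case} (H2). Put $r=2-\sigma\in(0,3)$. For $\Phi\in Y^0$, $\varphi=\cL^*\Phi$ and $\psi\in L^2H^r$, let
\[
\mathcal N^2=\|\psi\|_{L^2H^r}^2+\eps^{-2}\|a(\varphi-\psi)\|_{L^2H^0}^2 .
\]
We claim that, if $\eps^{1/r}\le y_0/2$ and $\eps\le1$,
\begin{equation}\label{twoscale}
\sum_k\min\{\jb k^{2r},\eps^{-2}\}\,|\hat\Phi(k)|^2\le C\mathcal N^2 .
\end{equation}
Let $\Delta_y=(\tau_y-I)^3$, which commutes with $\cL^*$. If $x+ct\in E_y$, then $\Delta_y(\varphi-\psi)(x,t)$ involves only points at which $|a|\ge\alpha$. So \eqref{O}, applied to $\Delta_y\Phi$, gives
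\[
\|\Delta_y\Phi\|_0^2\le C\|\Delta_y\psi\|_{L^2H^0}^2+C\|a(\varphi-\psi)\|_{L^2H^0}^2 .
\]
Integrate against $y^{-2r-1}dy$ over $(\eps^{1/r},y_0)$. Since $\int_0^\infty|e^{iky}-1|^6y^{-2r-1}dy=C|k|^{2r}$, we obtain
\[
\sum_k|\hat\Phi(k)|^2\int_{\eps^{1/r}}^{y_0}|e^{iky}-1|^6\,\frac{dy}{y^{2r+1}}\le C\mathcal N^2 .
\]
For $|k|\ge2/y_0$, restrict the integral to $(y_1,2y_1)$, where $y_1=\max\{1/|k|,\eps^{1/r}\}$. As $|k|y_1\ge1$, the integral is at least a fixed multiple of $y_1^{-2r}=\min\{|k|^{2r},\eps^{-2}\}$. The remaining frequencies are covered by $\|\Phi\|_0\le C\mathcal N$, which follows from \eqref{O} with $y=0$. This proves \eqref{twoscale}.

By the Cauchy--Schwarz inequality, $|\jb{K^{-1}V,\Phi}|\le C|V|_\eps\,\mathcal N$, where the bracket is the $L^2$ pairing. Thus
\[
\bigl(\psi,\ \eps^{-1}a(\varphi-\psi)\bigr)\longmapsto\jb{K^{-1}V,\Phi}
\]
is a well-defined bounded functional on a subspace of $L^2H^r\times L^2H^0$. Extend it by continuity, and by zero on the orthogonal complement. We obtain $f$ and $h$, linear in $V$, such that $\|f\|_{L^2H^{-r}}+\eps\|h\|_{L^2H^0}\le C|V|_\eps$ and
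\[
\jb{K^{-1}V,\Phi}=\int_0^T\bigl(\jb{f,\psi}+\jb{h,a(\varphi-\psi)}\bigr)\,dt
\]
for all $\Phi$ and $\psi$. Taking $\Phi=0$ gives $f=ah$. Taking $\psi=0$ gives $\cL(ah)=K^{-1}V$.
\end{proof}

\subsection*{Nonlinear System}

\begin{proposition}\label{local}
Under the assumptions of Proposition \ref{lin} there is $\rho>0$ with the following property. Any $U_0,U_T\in Y^s$ with $\|U_0\|_\sigma,\|U_T\|_\sigma<\rho$ are joined by a solution $U\in C([0,T];Y^s)$ of \eqref{sys} with $f=ah$, $h\in L^2H^{s-2}$.
\end{proposition}

\begin{proof}
For $U\in C([0,T];Y^s)$ define
\begin{gather*}
h_U=P_\eps\Bigl(U_T-e^{TA}U_0+\int_0^Te^{(T-t')A}G(U)\,dt'\Bigr),\\
\Psi(U)(t)=e^{tA}U_0+\int_0^te^{(t-t')A}\bigl((K(ah_U),0)-G(U)\bigr)\,dt' .
\end{gather*}
Then $\Psi(U)(0)=U_0$ and $\Psi(U)(T)=U_T$. By \eqref{pa} and \eqref{pb}, $|D(w_1\cdots w_q)|_\eps\le C\prod_i|w_i|_\eps$ uniformly in $\eps$. So on the ball $\sup_t|U(t)|_\eps\le R$ the map $\Psi$ has Lipschitz constant $C_0R^p$, and
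\[
\sup_t|\Psi(U)(t)|_\eps\le C_0\bigl(|U_0|_\eps+|U_T|_\eps+R^{p+1}\bigr),
\]
with $C_0$ independent of $\eps$. Fix $R$ with $C_0R^p=1/2$, and let $\rho=R/(4C_0)$. Given the data, choose $\eps$ so small that $|U_0|_\eps,|U_T|_\eps<\rho$. Then $\Psi$ is a contraction of the ball, and its fixed point is the required solution.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\emph{Sufficiency.} Choose $\chi\in C_c^\infty(0,2\pi)$ with $\chi\ge0$ and $\int b^2\chi>0$. The entire function $\xi\mapsto\int_0^{2\pi}b^2\chi e^{\xi x}dx$ is not identically zero, so it has countably many zeros. Pick a real $\xi$ that is not the real part of a zero. Then $\beta=b^2\chi e^{\xi x}$, extended periodically, is admissible. Moreover, the force \eqref{scalar} has the form \eqref{moving}, with
\[
h(\cdot,t)=g(t)\,\tau_{ct}(b\chi e^{\xi x})\in L^2H^{s-2}.
\]

Choose $T_1>0$ with $|c|(T-2T_1)>\ell(b)$. Let $\rho$ be given by Proposition \ref{local} on the interval $[T_1,T-T_1]$. By Theorem \ref{approx}, a force \eqref{scalar} on $[0,T_1]$ steers $U_0$ to a state $U_1$ with $\|U_1\|_\sigma<\rho$. The symmetry \eqref{rev} preserves the form \eqref{scalar}, with $\beta$ replaced by the admissible measure $\beta(cT-\cdot)$. So Theorem \ref{approx} also gives a state $U_2$ with $\|U_2\|_\sigma<\rho$ and a force \eqref{scalar} on $[T-T_1,T]$ that steers $U_2$ exactly to $U_T$. Both trajectories are continuous in $Y^s$, by persistence of regularity. Proposition \ref{local} joins $U_1$ to $U_2$.

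\emph{Necessity.} Suppose that every state in a neighborhood of $0$ in $Y^s$ can be reached from $0$. By Duhamel's formula, \eqref{pb} and Subsection \ref{spec}, there is $\nu>0$ such that every solution starting at $0$ satisfies
\[
K^{-1}u(T)-\int_0^T\cos(T-t)\,ah\,dt\in H^{s-2+\nu}.
\]
Hence the bounded linear map $(h,w)\mapsto\int_0^T\cos(T-t)\,ah\,dt+w$, from $L^2H^{s-2}\times H^{s-2+\nu}$ to $H^{s-2}$, is onto. Its adjoint is therefore bounded below:
\[
\|\phi\|_{2-s}\le C\|a\phi\|_{L^2H^{2-s}}+C\|\phi\|_{2-s-\nu}.
\]
This inequality extends to complex $\phi$. Take $\phi=n^{s-2}\chi e^{inx}$, with an arbitrary real $\chi\in C^\infty(\T)$, and let $n\to\infty$. We get $[\chi^2]\le C[\Gamma\chi^2]$, where $\Gamma(x)=\int_0^Tb(x+ct)^2dt$. So the continuous function $\Gamma$ is everywhere positive, which is \eqref{gcc}. \qed

\section{Approximate Controllability with One Scalar Control}\label{sec3}

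Throughout this section $s_p\le\sigma<1/2$ and $\|\cdot\|=\|\cdot\|_\sigma$. We write $\|\cdot\|_{L^1}$ for the integral of this norm over the time interval under consideration. The measure $\beta$ is admissible and normalized by $[\beta]=1$. Then $|\hat\beta(k)|\le1$ and $K\beta\in H^1$. Also
\begin{equation}\label{zeta}
K\beta=1+D\zeta,\qquad\text{where}\quad \hat\zeta(0)=0,\quad\hat\zeta(k)=\frac{\hat\beta(k)}{ik}\quad(k\neq0).
\end{equation}
In particular $\zeta\in H^r$ for all $r<1/2$. We first treat $z$ as an external source $F$, and study
\begin{equation}\label{ew}
\partial_tu=-\tfrac1qDu^q+g(t)\tau_{ct}K\beta+F .
\end{equation}
If $u$ solves \eqref{ew} and $R>0$, then $R^{-1}u(R^{-p}t)$ solves an equation of the same form. Its speed is $cR^{-p}$, its control is $R^{-q}g(R^{-p}t)$, and its source has norm $R^{-1}\|F\|_{L^1}$.

\subsection{Reaching a Constant State}

\begin{lemma}\label{const}
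Let $c=0$, $F=0$ and $\eta>0$. There are $T_0>0$ and $g\in L^\infty(0,T_0)$ such that the solution of \eqref{ew} with $u(0)=0$ satisfies $\|u(T_0)-1\|_{3/4}<\eta$.
\end{lemma}

\begin{proof}
For $g=0$ and data in $H^1$, the equation conserves
\[
[u],\qquad e(u)=[u^2+(\partial_xu)^2],\qquad \mathcal H(u)=[u^{q+1}].
\]
Indeed, $\frac d{dt}e=-2[u^{q}\partial_xu]=0$, and $\frac d{dt}\mathcal H$ is a multiple of $[u^qDu^q]=0$. In particular, this free flow is global in $H^1$.

Take the closure in $H^{3/4}$ of the set of states reachable from $0$ in some finite time, and let $\mathcal R$ be its intersection with $H^1$. We must show that $1\in\mathcal R$. The set $\mathcal R$ is invariant under three operations:
\begin{itemize}
\item the forward free flow, by continuous dependence;
\item $u\mapsto Ru$ for $R>0$, by scaling;
\item $u\mapsto u+\alpha K\beta$ for $\alpha\in\R$, by using $g=\alpha/\eps$ during a time $\eps\to0$.
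\end{itemize}

\emph{Step 1: a minimization problem.} The set $\mathcal M=\{u\in\mathcal R:[u]=1\}$ contains $K\beta$ and is weakly sequentially closed in $H^1$. The functional
\[
\mathcal J(u)=\frac{e(u)^q}{2q}+\frac{\mathcal H(u)}{q+1}
\]
is weakly lower semicontinuous. It is coercive, since $|\mathcal H|\le Ce^{(q+1)/2}$ and $(q+1)/2<q$. So it has a minimizer on $\mathcal M$. Let $u(t)$ be the free solution starting from this minimizer, and let $e\ge1$ and $\mathcal H$ be its invariants. Every $u(t)$ is again a minimizer.

For $\alpha>-1$, the function $(u(t)+\alpha K\beta)/(1+\alpha)$ belongs to $\mathcal M$. Differentiating $\mathcal J$ along this curve at $\alpha=0$ gives
\begin{equation}\label{EL}
e^{q-1}\bigl([\beta u(t)]-e\bigr)+[u(t)^qK\beta]-\mathcal H=0\qquad(t\ge0).
\end{equation}

\emph{Step 2: averaging in time.} Put $w=u-1$, $d=e-1$ and $y=\sqrt{3d}$. We have $[w]=0$, $\|w\|_1^2=d$ and $\sum_{k\ne0}\jb k^{-2}\le3$. Hence
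\[
[w^2]\le d/2,\qquad \|w\|_{L^\infty}\le y<2+d .
\]
In particular $u/e\ge-1$, so Bernoulli's inequality gives $qe^{q-1}(u-e)\le u^q-e^q$ pointwise. Since $\beta\ge0$ and $[\beta]=1$, \eqref{EL} yields
\begin{equation}\label{EL2}
e^q+q\mathcal H\le[\beta u(t)^q]+q[u(t)^qK\beta].
\end{equation}
The averages $\frac1n\int_0^nu^q\,dt$ are bounded in $H^1$. Their images under $D$ equal $q(u(0)-u(n))/n$ and tend to zero. So a subsequence of these averages converges uniformly to a constant $\xi$. Averaging \eqref{EL2}, we get $e^q+q\mathcal H\le(q+1)\xi$. Since $\xi$ is also the limit of the time averages of $[u^q]$, it follows that
\begin{equation}\label{EL3}
e^q\le\sup_{t\ge0}\,[\psi(u(t))],\qquad\text{where }\psi(x)=(q+1)x^q-qx^{q+1}.
\end{equation}

\emph{Step 3: \eqref{EL3} is impossible if $d>0$.} We have $\psi'(x)=q(q+1)x^{q-1}(1-x)$. So $\psi\le1$ on $[0,\infty)$, and on all of $\R$ if $q$ is odd. This settles the cases where $q$ is odd or $y\le1$.

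If $q=2$, then $\psi(u)=1-3w^2-2w^3$. Thus $[\psi(u)]\le1+dy<1+d(2+d)=e^2$.

If $q\ge4$ is even and $y>1$, then $\psi(u)\le\max\{1,\psi(1-y)\}$, and
\begin{align*}
\psi(1-y)^{1/q}=(y-1)(1+qy)^{1/q}&\le(y-1)(1+4y)^{1/4}\\
&\le(y-1)\frac{49+4y}{32}<1+\frac{y^2}3=e .
\end{align*}
Here the second inequality uses the tangent to $x^{1/4}$ at $x=16$. The third is equivalent to $20y^2-135y+243>0$, which holds because the discriminant is negative.

Hence $d=0$, and the minimizer is the constant $1$.
\end{proof}

\subsection{Doubling a Constant State}

Fix a smooth function $\mu_+:[0,1]\to[1,2]$ with $\mu_+(0)=1$, $\mu_+(1)=2$ and $\mu_+'(0)=\mu_+'(1)=0$. Put $\mu_-(\theta)=\mu_+(1-\theta)$. Let $\mu=\mu_\pm$, $m>0$ and $L\ge1$. A \emph{step with parameters $(m,L)$}, starting at time $t_0$, consists of the time interval and the control defined by
\[
t(\theta)=t_0+Lm^{-p}\int_0^\theta\mu^{-p},\qquad g(t(\theta))\,t'(\theta)=m\mu'(\theta)\qquad(0\le\theta\le1).
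\]
The step is \emph{ascending} if $\mu=\mu_+$ and \emph{descending} if $\mu=\mu_-$. On a step we write
\[
u(t(\theta))=m\mu(\theta)+w(\theta),\qquad \zeta_\theta=\tau_{ct(\theta)}\zeta,\qquad d=cLm^{-p}.
\]

\begin{lemma}\label{step}
For every sufficiently small $\kappa>0$ there are $C_1$ and $L_*$, independent of $\beta$, $c$, $m$ and $t_0$, with the following property. Suppose that
\begin{equation}\label{hyp}
L\ge L_*,\qquad -1/L\le d\le1,\qquad \|w(0)\|+\|F\|_{L^1}\le mL^{-1-\kappa}.
\end{equation}
Then the solution of \eqref{ew} exists on the whole step. If $F=0$, then
\begin{align}
\|w(1)-e^{-LD}w(0)\|&\le C_1mL^{-1-2\kappa},\label{s1}\\
\sup_\theta\|w(\theta)-mL^{-1}\mu'(\theta)\zeta_\theta\|&\le C_1mL^{-1-\kappa}.\label{s2}
\end{align}
If $w$ has zero source, $\tilde w$ has source $F$, and both satisfy \eqref{hyp}, then
\begin{equation}\label{s3}
\sup_\theta\|\tilde w-w\|\le(1+C_1L^{-\kappa})\bigl(\|\tilde w(0)-w(0)\|+\|F\|_{L^1}\bigr).
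\end{equation}
\end{lemma}

\begin{proof}
Fix $r\in(\sigma,1/2)$ and $0<\kappa\le(r-\sigma)/16$. By \eqref{zeta}, the function $\omega=Lw/m$ solves
\[
\omega'=-LD\omega+L\mu'D\zeta_\theta-DQ(\omega)+\tilde F,
\]
where $\|\tilde F\|_{L^1}=Lm^{-1}\|F\|_{L^1}$ and
\[
Q(\omega)=\frac p{2\mu}\omega^2+\frac1q\sum_{n=3}^q\binom qn\mu^{1-n}L^{2-n}\omega^n .
\]

\emph{The linear response.} Let $W'=-LDW+L\mu'D\zeta_\theta$ with $W(0)=0$. Then $\hat W(0)=0$, and for $k\ne0$
\[
\hat W(k)=iL\lambda_k\hat\zeta(k)e^{-iL\lambda_k\theta}\int_0^\theta\mu'e^{i\phi},\qquad \phi(\theta)=L\lambda_k\theta+kc\,t(\theta).
\]
We claim that $|\hat W(k)|\le C/|k|$. It suffices to treat $k>0$. If $k\ge L/4$, the claim follows from $L\lambda_k\le4$. If $k<L/4$, then $L\lambda_k>2$ and $kd\ge-1/4$. So $\phi'=L\lambda_k+kd\mu^{-p}$ satisfies $\phi'\ge L\lambda_k/2$ and $|\phi''|\le Ck|d|\le C\phi'$. One integration by parts proves the claim.

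Alternatively, we can integrate by parts twice against $e^{iL\lambda_k\theta}$ alone. Since $\mu'(0)=0$ and $|d|\le1$, this gives $|\hat W(k)-\mu'\hat\zeta_\theta(k)|\le Ck^2/L$. Combining the two bounds,
\[
|\hat W(k)-\mu'\hat\zeta_\theta(k)|\le C|k|^{-1}\min\{1,|k|^3/L\}\le C|k|^{6\kappa-1}L^{-2\kappa}.
\]
As $\sigma+6\kappa<1/2$, we conclude that
\begin{equation}\label{W}
\sup_\theta\|W-\mu'\zeta_\theta\|\le CL^{-2\kappa}.
\end{equation}

\emph{Averaging.} The function $Y=e^{L\theta D}(\omega-W)$ solves
\begin{equation}\label{Y}
Y'=\alpha(\theta)+B(\theta)Y+\mathcal E(\theta,Y)+e^{L\theta D}\tilde F,
\end{equation}
where
\[
\alpha=-\frac{p\mu'^2}{2\mu}e^{L\theta D}D(\zeta_\theta^2),\qquad BY=-\frac{p\mu'}{\mu}e^{L\theta D}D\bigl(\zeta_\theta\,e^{-L\theta D}Y\bigr).
\]
Each term of the remainder $\mathcal E$ contains one of the factors $L^{-1}$, $W-\mu'\zeta_\theta$ or $(e^{-L\theta D}Y)^2$. By \eqref{pa} and \eqref{W}, on the ball $\|Y\|\le3L^{-\kappa}$ the remainder is bounded by $CL^{-2\kappa}$ and has Lipschitz constant $CL^{-\kappa}$.

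The terms $\alpha$ and $B$ are bounded but not small. We show that their primitives are small. With $\mathcal B(\theta)=\int_0^\theta B$,
\begin{equation}\label{avg}
\Bigl\|\int_0^\theta\alpha\Bigr\|+\|\mathcal B(\theta)\|_{H^\sigma\to H^\sigma}\le CL^{-2\kappa}.
\end{equation}
By \eqref{pc}, $\alpha$ is bounded in $H^r$ and $B$ is bounded from $H^{-r}$ to $H^r$. Replacing them by $\Pi_N\alpha$ and $\Pi_NB\Pi_N$ therefore causes an error of at most $CN^{\sigma-r}$. The $(k,l)$ entry of $B$ in the Fourier basis is
\[
-\frac{p\mu'}\mu\,i\lambda_k\,\hat\zeta(k-l)\,e^{i(k-l)ct(\theta)}\,e^{iL(\lambda_k-\lambda_l)\theta}.
\]
It vanishes for $k=l$, because $\hat\zeta(0)=0$. For $k\ne l$ and $|k|,|l|\le N$, \eqref{gap} gives $|\lambda_k-\lambda_l|\ge1/(4N^4)$. An integration by parts against the last exponential then bounds the primitive of the entry by $CN^5/L$. The same bound holds for the Fourier coefficients of $\Pi_N\alpha$, since $[\alpha]=0$. So the left side of \eqref{avg} is at most $C(N^{\sigma-r}+N^7/L)$. The choice $N=L^{1/8}$ proves \eqref{avg}.

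\emph{Conclusion.} Integrate \eqref{Y} and use
\begin{equation}\label{ibp}
\int_0^\theta BY=\mathcal B(\theta)Y(\theta)-\int_0^\theta\mathcal BY' .
\end{equation}
As long as $\|Y\|\le3L^{-\kappa}$, we have $\|Y'\|_{L^1}\le C$, and therefore
\[
\|Y(\theta)-Y(0)\|\le CL^{-2\kappa}+\|\tilde F\|_{L^1}.
\]
By \eqref{hyp}, $\|Y(0)\|+\|\tilde F\|_{L^1}\le L^{-\kappa}$. So $\|Y\|\le2L^{-\kappa}$ if $L_*$ is large, and the solution exists on $[0,1]$. These bounds, \eqref{W} and $\mu'(1)=0$ give \eqref{s1} and \eqref{s2}.

For \eqref{s3}, let $Z$ be the difference of the two corresponding solutions of \eqref{Y}. Then $\|Z'\|_{L^1}\le C\sup\|Z\|+\|\tilde F\|_{L^1}$. Applying \eqref{ibp} to $Z$, we get
\[
\sup\|Z\|\le\|Z(0)\|+\|\tilde F\|_{L^1}+CL^{-\kappa}\bigl(\sup\|Z\|+\|\tilde F\|_{L^1}\bigr).
\]
This implies \eqref{s3} for large $L_*$.
\end{proof}

The reflection $u\mapsto u(-x,-t)$ preserves the form of \eqref{ew} and the speed $c$. It replaces $\beta$ by $\beta(-\cdot)$ and exchanges ascending and descending steps. So Lemma \ref{step} also applies backward in time, with $e^{LD}$ in place of $e^{-LD}$.

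\subsection{Control of the Velocity}

We return to system \eqref{sys} with the force \eqref{scalar}. We say that $U_0$ can be \emph{transferred} to $U_1$ at time $t_0$ if the following holds. For every $\eps>0$ there are $\delta\in(0,\eps)$ and a bounded control $g$ such that the solution with $U(t_0)=U_0$ exists on $[t_0,t_0+\delta]$ and satisfies $\|U(t_0+\delta)-U_1\|<\eps$. Note that
\begin{equation}\label{shift}
\text{if $U(t)$ has control $g(t)$, then $\tau_{ct_0}U(t-t_0)$ has control $g(t-t_0)$.}
\end{equation}
Fix $\sigma'\in(\sigma,1/2)$.

\begin{proposition}\label{vel}
If $p=1$, assume that $c\ge0$. There is $\Theta\in H^{\sigma'}$, with $\Theta=0$ when $p\ge2$, such that the following holds. For all $(u_0,z_0)\in Y^\sigma$, $u_1\in H^\sigma$ and $t_0\in\R$, the state $(u_0,z_0)$ can be transferred to $(u_1,z_0-\Omega^2\tau_{ct_0}\Theta)$ at time $t_0$.
\end{proposition}

\begin{proof}
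By \eqref{shift} we may take $t_0=0$. Choose $\kappa$, $C_1$ and $L_*$ so that Lemma \ref{step} holds both in $H^\sigma$ and in $H^{\sigma'}$. Let $R$ be a large parameter, and put
\[
L_j=2^{j/(1+\kappa)}L_0,\qquad m_j=2^jR,\qquad \eta=L_0^{-1-\kappa}.
\]
Here $L_0\ge L_*$ is fixed so large that $C_1\sum_{j\ge0}L_j^{-\kappa}\le1/8$. With $\nu=\kappa/(1+\kappa)$, we have
\begin{equation}\label{par}
m_jL_j^{-1-\kappa}=\eta R,\qquad L_jm_j^{-p}\le L_0R^{-p}2^{-\nu j}.
\end{equation}
For large $R$, all the numbers $d_j=cL_jm_j^{-p}$ satisfy $-1/L_j\le d_j\le1$. For $p=1$ this follows from $c\ge0$ and \eqref{par}. For $p\ge2$ it follows from $L_j|d_j|\le|c|L_0^2R^{-p}$.

Apply Lemma \ref{const} to $\beta$ and to $\beta(-\cdot)$, and reflect the second solution. We obtain solutions $u^+$ on $[0,T^+]$ and $u^-$ on $[-T^-,0]$ of \eqref{ew}, with $c=0$, $F=0$ and controls $g^\pm$, such that
\[
u^\pm(0)=0,\qquad \|u^\pm(\pm T^\pm)-1\|_{\sigma'}<\eta/8 .
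\]

Let $J\ge1$ be an integer and $M=m_J$. We build $[0,\delta]$ and the control from the following consecutive pieces:
\begin{enumerate}
\item an initial interval of length $R^{-p}T^+$, with $g(t)=R^qg^+(R^pt)$;
\item the ascending steps with parameters $(m_j,L_j)$, for $j=0,\dots,J-1$;
\item a central interval $[t_J,t_J+M^{-p}]$, with a control chosen below;
\item the descending steps with parameters $(m_j,L_j)$, for $j=J-1,\dots,0$;
\item a final interval of length $R^{-p}T^-$, with $g(t)=R^qg^-(R^p(t-\delta))$.
\end{enumerate}
By \eqref{par}, $\delta\le CR^{-p}$. Here and below, constants do not depend on $R$ or $J$.

\emph{Step 1: ascent and descent.} Solve \eqref{ew} with $F=0$ forward from $u(0)=u_0$, and backward from $u(\delta)=u_1$. As $R\to\infty$, continuous dependence gives
\[
R^{-1}u(R^{-p}\,\cdot)\to u^+\ \text{ on }[0,T^+],\qquad R^{-1}u(\delta+R^{-p}\,\cdot)\to u^-\ \text{ on }[-T^-,0],
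\]
uniformly in time and in $J$. Let $m_j+w_j^+$ and $m_j+w_j^-$ be the states of the forward and the backward solution after $j$ steps. For large $R$ we have $\|w_0^\pm\|\le\eta R/8$. By Lemma \ref{step}, \eqref{par} and induction, both solutions exist up to the central interval, and
\begin{equation}\label{ladder}
\|w_{j+1}^\pm-e^{\mp L_jD}w_j^\pm\|\le C_1\eta RL_j^{-\kappa},\qquad\|w_j^\pm\|\le\eta R/4 .
\end{equation}

\emph{Step 2: the central interval.} Keep $R$ fixed and let $J\to\infty$. Then $\delta$ converges, and $t_J$ converges to some $t_*$. For $j\le J$, \eqref{ladder} gives
\[
\|(I-\Pi_N)w_J^\pm\|\le\|(I-\Pi_N)w_j^\pm\|+C_1\eta R\sum_{i\ge j}L_i^{-\kappa}.
\]
For fixed $j$, $w_j^+$ does not depend on $J$. The state $w_j^-$ depends on $J$ only through $\delta$, and continuously, so it stays in a compact set. Hence the bounded sequences $(w_J^\pm)_J$ have uniformly small Fourier tails. Along a subsequence they converge in $H^\sigma$ to limits $w_\infty^\pm$.

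On the central interval put $t=t_J+M^{-p}\theta$, $u=M+w(\theta)$ and $g=M^p\gamma(\theta)$. Then
\[
w'=-Dw+\gamma\,\tau_{ct}K\beta-\frac1q\sum_{n=2}^q\binom qnM^{1-n}Dw^n .
\]
As $J\to\infty$, this equation tends to $w'=-Dw+\gamma\,\tau_{ct_*}K\beta$. By Lemma \ref{dense}, we can fix a bounded $\gamma$ that steers the limit equation from $w_\infty^+$ to within $1/(2R)$ of $w_\infty^-$. We then fix $J=J(R)\ge R$ in the subsequence, so large that on the central interval:
\begin{itemize}
\item the solution with $w(0)=w_J^+$ satisfies $\|w(1)-w_J^-\|\le1/R$ and $\int\|w\|\,dt\le1/R$;
\item perturbations of its initial value and of the source, of total size at most $\eta R$, are amplified by a factor of at most $2$.
\end{itemize}
The second property holds for large $J$ because $e^{-\theta D}$ is unitary, while the Lipschitz constant of the nonlinear term is $O(1/M)$ on bounded sets.

The control is now fixed. Let $\bar u$ be the function obtained by joining all the pieces. It satisfies $\bar u(0)=u_0$ and $\bar u(\delta)=u_1$. It solves \eqref{ew} with $F=0$, apart from one jump of size at most $1/R$.

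\emph{Step 3: stability.} Let $\|F\|_{L^1}\le1$ and let $R$ be large. Then the solution of \eqref{ew} with $u(0)=u_0$ exists on $[0,\delta]$, and
\begin{equation}\label{stab}
\sup_t\|u-\bar u\|\le C\bigl(\|F\|_{L^1}+1/R\bigr).
\end{equation}
To see this, follow the difference through the pieces. On the initial and final intervals it is amplified by a fixed constant, by scaling and the locally Lipschitz dependence near $u^\pm$. On the central interval the factor is at most $2$. By \eqref{s3}, all the steps together contribute at most $\prod_j(1+C_1L_j^{-\kappa})^2\le2$. The difference is thus bounded independently of $R$ at each stage. By \eqref{par} and \eqref{ladder}, condition \eqref{hyp} therefore holds on every step.

\emph{Step 4: the displacement of $z$.} Put $Z(t)=\int_0^t\Omega^2\bar u\,dt'$. We claim that, as $R\to\infty$,
\begin{equation}\label{drift}
Z(\delta)\to\Omega^2\Theta,\qquad\|Z\|_{L^1}\to0,
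\end{equation}
for some $\Theta\in H^{\sigma'}$ that does not depend on the data.

Recall that $\Omega^2$ annihilates constants. The central interval contributes $O(1/R)$ to $Z$. The initial and final intervals contribute $R^{1-p}\Omega^2\bigl(\int u^\pm dt+o(1)\bigr)$. The ascending and descending steps of index $j$ contribute $\Omega^2I_j^\pm$, where $I_j^\pm=\int w\,dt$ over the step. By \eqref{s2},
\[
I_j^\pm=m_j^{1-p}\Bigl(\int_0^1\mu_\pm'\mu_\pm^{-p}\,\zeta_\theta\,d\theta+O(L_j^{-\kappa})\Bigr),\qquad\int\|w\|\,dt\le Cm_j^{1-p}.
\]
If $p\ge2$, it follows that $\sup\|Z\|\le C/R$, and \eqref{drift} holds with $\Theta=0$.

Let $p=1$. On both steps of index $j$ we have $|t-t_J|\le C2^{-\nu j}$. The map $y\mapsto\tau_y\zeta$ is H\"older continuous in $H^\sigma$, since $\zeta\in H^{\sigma'}$. Hence, for some $\nu'>0$,
\begin{equation}\label{cancel}
I_j^\pm=\pm(\log2)\,\tau_{ct_J}\zeta+O(2^{-\nu'j}).
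\end{equation}
The main terms cancel in pairs. So $\|Z\|\le C(1+j)$ on both steps of index $j$, $\|Z\|\le C(1+J)$ on the central interval, and $\|Z\|\le C$ on the initial and final intervals. With \eqref{par} this gives $\|Z\|_{L^1}\le C/R$.

For $p=1$, the integral $\int w\,dt$ is invariant under scaling. So for fixed $j$, as $R\to\infty$, $I_j^\pm$ converges to its value $I_{j,0}^\pm$ in the case $c=0$, $u_0=u_1=0$, $R=1$. By \eqref{cancel} and dominated convergence, \eqref{drift} holds with
\[
\Theta=\int_0^{T^+}u^+dt+\int_{-T^-}^0u^-dt+\sum_{j\ge0}\bigl(I_{j,0}^++I_{j,0}^-\bigr).
\]
For these limiting solutions, \eqref{ladder} and \eqref{s2} hold in $H^{\sigma'}$ as well. Thus $\|I_{j,0}^++I_{j,0}^-\|_{\sigma'}\le CL_j^{-\kappa}$, and $\Theta\in H^{\sigma'}$.

\emph{Step 5: the coupled system.} Let $(u,z)$ solve \eqref{sys} with this control and initial state $(u_0,z_0)$. Then $u$ solves \eqref{ew} with $F=z$, and
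\[
z(t)=z_0-Z(t)-\int_0^t\Omega^2(u-\bar u)\,dt' .
\]
As long as $\int_0^t\|z\|\le1$, estimates \eqref{stab} and \eqref{drift} give
\[
\int_0^t\|z\|\le\delta\|z_0\|+\|Z\|_{L^1}+C\delta^2=o(1).
\]
So for large $R$ the solution exists on $[0,\delta]$, and $\sup\|u-\bar u\|\to0$ by \eqref{stab}. Therefore $(u(\delta),z(\delta))\to(u_1,z_0-\Omega^2\Theta)$, while $\delta\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{approx}}

If $p=1$, the symmetry $(u,z)\mapsto-(u,z)(-x,t)$ replaces $c$ by $-c$ and $\beta$ by $\beta(-\cdot)$. So in that case we may assume $c\ge0$.

We first show that any $(u_0,z_0)\in Y^\sigma$ can be transferred to any $(u_1,z_1)\in Y^\sigma$ at time $0$. Since $\Omega^2$ is invertible on functions of mean zero, we can write $z_1=z_0-\Omega^2\phi$ with $\phi\in H^\sigma$.

\emph{Case $p\ge2$.} Fix a small $\delta>0$ and consider the following ideal process. Replace $u$ by $\phi/\delta$, and let the system evolve freely for a time $\delta/n$. Do this $n$ times, and finally replace $u$ by $u_1$. As $n\to\infty$ with $\delta$ fixed, each round changes $z$ by $-\Omega^2\phi/n+O(n^{-2})$, uniformly for $z$ in bounded sets. So the process ends within $O(1/n)$ of $(u_1,z_1)$.

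For fixed $n$, the process is a finite composition of continuous maps. By Proposition \ref{vel}, each replacement can be carried out as accurately and as quickly as we wish. Hence we get arbitrarily close to $(u_1,z_1)$ in a time less than $2\delta$.

\emph{Case $p=1$.} Now each replacement of $u$ also displaces $z$, and these displacements must be compensated. Let $S$ be a step function with values $\pm1$. Then $S\in H^\sigma$ and $D(S^2)=0$; compare the stationary BBM solution in \cite[Remark 3.2]{RZ}. If $(u,z)$ is the free solution starting at $(RS,z_*)$, then $\tilde u(t)=R^{-1}u(t/R)$ and $\tilde z(t)=z(t/R)$ solve
\[
\tilde u'=-\tfrac12D\tilde u^2+R^{-2}\tilde z,\qquad\tilde z'=-\Omega^2\tilde u .
\]
As $R\to\infty$, $\tilde u$ tends to the stationary solution $S$ on bounded time intervals. So for each $\alpha>0$ we have $z(\alpha/R)\to z_*-\alpha\Omega^2S$, uniformly for $z_*$ in bounded sets.

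Given such functions $S_1,\dots,S_N$ and numbers $\alpha_i>0$, we alternate $N+1$ applications of Proposition \ref{vel} with these $N$ free evolutions. The total time is as small as we wish, and $\tau_{ct_0}\Theta\to\Theta$ as $t_0\to0$. So $(u_0,z_0)$ can be transferred to
\[
\Bigl(u_1,\ z_0-\Omega^2\Bigl((N+1)\Theta+\sum_{i=1}^N\alpha_iS_i\Bigr)\Bigr).
\]
It remains to choose $\alpha_i$ and $S_i$ so that $\phi-(N+1)\Theta-\sum_{i\le N}\alpha_iS_i\to0$ in $H^\sigma$ as $N\to\infty$.

Let $n=\lceil N^{2/(\sigma'-\sigma)}\rceil$ and $\psi=\Pi_n(\phi-(N+1)\Theta)$. Since $\Theta\in H^{\sigma'}$, the truncation error tends to zero. The number $M=1+\|\psi\|_{L^\infty}$ grows at most like a power of $N$. Divide $[-M,M)$ into $2^N$ equal half-open intervals, and let $\psi^*(x)$ be the midpoint of the one that contains $\psi(x)$. These midpoints are the numbers $M\sum_{i=1}^N\pm2^{-i}$, and $\psi$ is monotone on each of at most $2n$ arcs covering $\T$. Hence
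\[
\psi^*=\sum_{i=1}^N2^{-i}M\,S_i,
\]
where the $S_i$ are step functions with values $\pm1$. The difference $\psi-\psi^*$ is bounded by $2^{-N}M$ and has total variation at most $8nM$. Fix $0<\nu<1/2-\sigma$. The $k$-th Fourier coefficient of the difference is then at most
\[
CnM\min\{2^{-N},\jb k^{-1}\}\le CnM\,2^{-\nu N}\jb k^{\nu-1}.
\]
So $\|\psi-\psi^*\|\le CnM2^{-\nu N}\to0$, as required.

\emph{Arrival at the prescribed time.} Let $U_0,U_T\in Y^\sigma$ and $\eps>0$. Choose a control that steers $0$ close to $\tau_{-cT}U_T$ in a short time $\delta<T/2$. By \eqref{shift}, the same control started at time $T-\delta$ steers $0$ close to $\tau_{-c\delta}U_T$. We can thus arrange that it ends at distance less than $\eps$ from $U_T$. By continuous dependence, the same is true for all starting states in a neighborhood $\mathcal V$ of $0$.

Finally, steer $U_0$ in a time less than $T/2$ so close to the equilibrium $0$ that the free solution stays in $\mathcal V$ for a time $T$. Set $g=0$ until time $T-\delta$, and then apply the control above. \qed

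\end{document}
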